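# Efficient Dynamic Mechanisms with Nearly Minimal Deficit for Markets with Strategic Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks are repeatedly assigned to strategic resources and values are interdependent, the two-stage mechanism of Nath, Zoeter, Narahari and Dance is efficient, within period ex-post incentive compatible, and within period ex-post individually rational. However, it can run a large deficit, and its payments can flow in the wrong direction.

We consider finite markets in which each type profile has a unique efficient allocation, and allow arbitrarily correlated type transitions. For every $\varepsilon>0$, we compute a finite-state mechanism that has the same three properties exactly, and whose worst per-round deficit or payment inconsistency is within $\varepsilon$ of the least attainable by any history-dependent mechanism with these properties. Truthfulness is strict wherever any such mechanism can make it strict. We also show that $\varepsilon$ cannot be removed: it is undecidable whether a market admits the three properties together with budget balance and payment consistency.

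## 1 Introduction

Consider a firm that assigns projects to contractors week after week. Each contractor privately knows her current productivity, which changes with her workload and affects what the project is worth to its owner. The firm wants efficient assignments, honest reports and voluntary participation. Since it has to cover any gap between what the owners pay and what the contractors receive, it also wants to know how small that gap can be made.

For private values, the dynamic pivot mechanism of Bergemann and Välimäki (2010) meets the first three goals. For interdependent values, Mezzetti (2004) obtained efficiency in a static model by asking the agents to report their realized values. Nath et al. (2011) combined these ideas in the *generalized dynamic pivot mechanism* (GDPM). Their main theorem states that, under independent type transitions, GDPM is efficient, within period ex-post incentive compatible, and within period ex-post individually rational. They observed that it is neither budget balanced nor payment consistent. They asked when all five properties are compatible, and for bounds on the two violations.

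Later work addresses parts of this question. The MATRIX mechanism of Nath et al. (2015) makes value reports strictly truthful when values are noiseless, but keeps the pivot payments in equilibrium. He and Li (2016) balance the budget for independent types, with Bayesian incentives in the manner of Athey and Segal (2013). Liu (2018) and Noda (2019) obtain implementation and surplus extraction under conditions on the intertemporal correlation of types. Athey and Miller (2007) and Skrzypacz and Toikka (2015) determine when efficient trade is feasible in structured private value models. On the computational side, Zhang and Conitzer (2021) and Gan et al. (2023) optimize history-dependent mechanisms for one agent over a finite horizon, the latter assuming that past private information becomes public. To our knowledge, no earlier result determines the least deficit in an unstructured, infinite horizon market with persistent private types.

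In this paper, we propose a mechanism that retains the three guarantees of GDPM and minimizes the violation of the other two up to any $\varepsilon$ (Theorem 1). It does not need independent transitions, and it includes the strictness guarantee of MATRIX. It does need a finite market without ties between efficient allocations, and it is more expensive to compute than GDPM. We then show that no effective criterion identifies the markets in which all five properties hold (Theorem 2).

Section 2 gives the definitions, and Section 3 identifies the types that payments cannot separate. Section 4 presents the mechanism and the main theorem. Section 5 studies the five properties together, and Section 6 concludes.

## 2 Model and Background

The agents $N=\{0,\dots,n\}$ are divided into *task owners* and *resources*. Type profiles lie in $\Theta=\times_i\Theta_i$, and allocations lie in $A\subseteq 2^N$. Utilities are quasi-linear, with a common discount factor $\delta\in(0,1)$.

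If allocation $a$ is made at the true profile $\theta$, a value vector $y\in Y=\times_iY_i\subset\mathbb R^N$ is drawn from a law $Q_{a,\theta}$. Agent $i$ receives and observes $y_i$, whose mean is $v_i(a,\theta)$. Independently of $y$, the next profile is drawn from $F_{a,\theta}$. We write $F_{a,\theta}g$ for the expectation of a function $g$ of the next profile. The optimal welfare $W$ and the loss $G\ge0$ of an allocation are given by

$$W(\theta)=\max_a\Big[\sum_iv_i(a,\theta)+\delta F_{a,\theta}W\Big],\qquad G(a,\theta)=W(\theta)-\sum_iv_i(a,\theta)-\delta F_{a,\theta}W .$$

Each round has two stages. In Stage A, the agents confidentially report types $\hat\theta$, and an allocation is made. In Stage B, they report values $\hat y\in Y$, and payments are made.

A *history* $h$ is any finite sequence of past report pairs. A *mechanism* $\mathcal M$ specifies allocations $a(h,\hat\theta)$ and bounded payments $p_i(h,\hat\theta,\hat y)$ to the agents. It is *stationary* if it ignores $h$, and *finite-state* if it depends on $h$ only through a deterministic finite automaton. Let $U_i(h,\theta)$ be agent $i$'s expected discounted utility from history $h$ and true profile $\theta$ when everyone is truthful from then on.

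**Definition 1** *(Efficiency, EFF)* $G(a(h,\theta),\theta)=0$ for all $h,\theta$.

**Definition 2** *(Within Period Ex-post Incentive Compatibility, EPIC)* For all $i,h,\theta$ and all $\hat\theta$ with $\hat\theta_{-i}=\theta_{-i}$, writing $a=a(h,\hat\theta)$,

$$\Delta_i(h,\theta,\hat\theta):=U_i(h,\theta)-\mathbb E_{y\sim Q_{a,\theta}}\Big[y_i+\max_{\hat y:\ \hat y_{-i}=y_{-i}}\big\{p_i(h,\hat\theta,\hat y)+\delta F_{a,\theta}U_i(h\hat\theta\hat y,\cdot)\big\}\Big]\ge0. \tag{1}$$

Thus an agent facing truthful opponents cannot gain in either stage, even if she sees their current types and values. Since utilities are bounded, iterating (1) also excludes deviations over many rounds. Under EPIC we have $\Delta_i(h,\theta,\theta)=0$, because $\hat y=y$ is available in the maximum.

**Definition 3** *(Within Period Ex-post Individual Rationality, EPIR)* $U_i(h,\theta)\ge0$ for all $i,h,\theta$.

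We call a mechanism *admissible* if it is EFF, EPIC and EPIR. GDPM and MATRIX are admissible under their respective assumptions.

**Definition 4** *(Shortfall)* Let $\bar p(h,\theta)$ be the vector of expected payments in a truthful round. A mechanism is *budget balanced* (BB) if always $\sum_i\bar p_i\le0$. It is *payment consistent* (PC) if always $\bar p_i\le0$ for owners and $\bar p_i\ge0$ for resources. Its *shortfall* is $s(\mathcal M)=\sup_{h,\theta}\ell(\bar p(h,\theta))$, where

$$\ell(\bar p)=\max\Big\{0,\ \sum_i\bar p_i,\ \max_{i\text{ owner}}\bar p_i,\ \max_{i\text{ resource}}(-\bar p_i)\Big\}.$$

The shortfall is zero exactly when both BB and PC hold. We denote by $s^*$ the infimum of $s(\mathcal M)$ over all admissible mechanisms.

## 3 An Exchange Economy with Correlated Types

**Assumptions:**

- The sets $\Theta$ and $Y$ are finite. For computational statements, all data are rational.
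- Each profile $\theta$ has a unique efficient allocation $a^*(\theta)$.

The laws $F$ and $Q$ are otherwise arbitrary. The second assumption fails only on finitely many hyperplanes in the space of mean values. Indeed, a tie at $\theta$ equates the welfare of two stationary policies that differ only at $\theta$, and this is a nontrivial linear equation.

It is convenient to measure payments and utilities relative to the team mechanism, which pays each agent the reported values of the others. Put

$$z_i=p_i-\sum_{j\ne i}\hat y_j,\qquad Z_i=U_i-W .$$

For an EFF mechanism, $Z_i$ is the unique bounded solution of

$$Z_i(h,\hat\theta)=\mathbb E_{y\sim Q_{a,\hat\theta}}\big[z_i(h,\hat\theta,y)+\delta F_{a,\hat\theta}Z_i(h\hat\theta y,\cdot)\big], \tag{2}$$

where $a=a^*(\hat\theta)$. Substituting in (1) gives

$$\Delta_i(h,\theta,\hat\theta)=G(a,\theta)+Z_i(h,\theta)-\mathbb E_{y\sim Q_{a,\theta}}\max_{\hat y:\ \hat y_{-i}=y_{-i}}\big\{z_i(h,\hat\theta,\hat y)+\delta F_{a,\theta}Z_i(h\hat\theta\hat y,\cdot)\big\}. \tag{3}$$

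**Indistinguishable types:** For each agent $i$, we define successively finer equivalence relations on $\Theta$, as in probabilistic bisimulation (Larsen and Skou, 1991). Let $\theta\sim_i^0\hat\theta$ if $\theta_{-i}=\hat\theta_{-i}$ and $a^*(\theta)=a^*(\hat\theta)$.

For $k\ge1$, let $e_i^k(y,\theta')$ be the concatenation of two indicator vectors, one for $y_{-i}$ and one for the $\sim_i^{k-1}$ class of $\theta'$. Define the *forecast*

$$\varphi_i^k(\theta)=\mathbb E\,e_i^k(y,\theta'),\qquad y\sim Q_{a^*(\theta),\theta},\quad\theta'\sim F_{a^*(\theta),\theta}.$$

Let $\theta\sim_i^k\hat\theta$ if $\theta\sim_i^{k-1}\hat\theta$ and $\varphi_i^k(\theta)=\varphi_i^k(\hat\theta)$.

Once a step leaves the partition unchanged, so do all later steps. Hence, for $m=|\Theta|$, the relations $\sim_i^{m-1}$ and $\sim_i^m$ coincide, and we denote them by $\sim_i$. Equivalent profiles have the same efficient allocation. Under that allocation they have the same law of $y_{-i}$ and the same law of the next $\sim_i$ class.

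**Lemma 1** *In every EFF and EPIC mechanism, $\theta\sim_i\hat\theta$ implies $Z_i(h,\theta)=Z_i(h,\hat\theta)$ and $\Delta_i(h,\theta,\hat\theta)=0$ for all $h$.*

**Proof:** Let $R<\infty$ be the supremum of $|Z_i(h,\theta)-Z_i(h,\hat\theta)|$ over all histories and all equivalent pairs. Fix an equivalent pair, and compare (3) with the same expression for $\Delta_i(h,\hat\theta,\hat\theta)=0$.

The loss $G$ is zero in both. The maxima depend on $y$ only through $y_{-i}$, which has the same law in both. Since $F_{a,\theta}$ and $F_{a,\hat\theta}$ give equal mass to each class, their expectations of any $Z_i(h',\cdot)$ differ by at most $R$. Hence

$$\big|\Delta_i(h,\theta,\hat\theta)-Z_i(h,\theta)+Z_i(h,\hat\theta)\big|\le\delta R .$$

EPIC now gives $Z_i(h,\hat\theta)-Z_i(h,\theta)\le\delta R$. By symmetry $R\le\delta R$, so $R=0$, and both claims follow. ∎

The *cost* of a type lie is $\Delta_i(h,\theta,\hat\theta)$. A *value lie* is a unilateral misreport of a value vector of positive probability, made after truthful type reports. Its cost is the resulting drop in the expression in braces in (1). A lie is *free* if it costs zero at every history of every EFF and EPIC mechanism.

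**Definition 5** *(Maximal Strictness)* A mechanism is *maximally strict* if the costs of all lies that are not free, at all histories, are bounded below by a positive constant.

## 4 The Least Shortfall Mechanism

We first explain why a simpler construction is not enough.

**Direct rounding:** A history can be summarized by the utilities it promises to every possible type (Abreu et al., 1990; Fernandes and Phelan, 2000). One could round these promises to a grid, as Bernasconi et al. (2023) do for persuasion. This gives only approximate incentive compatibility, since rounding disturbs the binding constraints. We therefore first create slack, uniformly over histories. Lemma 1 says that this is impossible for equivalent types. We show that it is possible for all other pairs, and that rounding can preserve the remaining constraints exactly.

### 4.1 Stage A: Separating the Types

We score each agent's forecasts by the quadratic rule (Brier, 1950). Some forecasts concern her own next report, which she controls, so we give the higher levels much smaller weights. Related hierarchies appear in Abreu and Matsushima (1992) and Chambers and Lambert (2021).

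**Lemma 2** *One can compute $\sigma>0$ and an admissible finite-state mechanism $\mathcal M^\circ$ such that $\Delta_i(h,\theta,\hat\theta)\ge\sigma$ at every history, for every type lie with $\theta\not\sim_i\hat\theta$.*

**Proof:** Let $\gamma\in(0,1]$ be a rational lower bound on all nonzero losses $G(a,\theta)$ and all nonzero squared distances $\|\varphi_i^k(\theta)-\varphi_i^k(\hat\theta)\|^2$. Put $\lambda=\delta(1-\delta)\gamma/16$ and $\sigma=\lambda^m\gamma/2$.

The mechanism allocates by $a^*$ and sets $z_i=0$ in the first round. If the previous round's reports were $(\theta^-,y^-)$, it sets

$$z_i(h,\hat\theta,\hat y)=\frac1\delta\sum_{k=1}^m\lambda^k\Big(4-\|\varphi_i^k(\theta^-)-e_i^k(y^-,\hat\theta)\|^2\Big).$$

Each squared distance is at most 4, so $0\le z_i\le8\lambda/\delta$. Agent $i$'s value reports never affect her own payments. Consider a type report $\hat\theta$ at the true profile $\theta$.

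Suppose first that $a^*(\hat\theta)\ne a^*(\theta)$. In (3), both $Z_i(h,\theta)$ and the expected maximum lie in $[0,8\lambda/(\delta(1-\delta))]=[0,\gamma/2]$. Hence $\Delta_i\ge\gamma-\gamma/2\ge\sigma$.

Now suppose that the allocation is unchanged. Then the report affects $z_i$ only in this round and the next. The discounted expected loss in the next round is exactly

$$\sum_{l=1}^m\lambda^l\|\varphi_i^l(\theta)-\varphi_i^l(\hat\theta)\|^2 .$$

If $\theta\sim_i\hat\theta$, this loss is zero and the current $z_i$ is unchanged, so $\Delta_i=0$.

Otherwise, let $k\ge1$ be the first level with $\theta\not\sim_i^k\hat\theta$. The loss above is at least $\lambda^k\gamma$. The level $l$ term of the current $z_i$ depends on the report only through its $\sim_i^{l-1}$ class, so only the terms with $l>k$ can change. These yield a gain of at most $8\lambda^{k+1}/\delta$. Therefore $\Delta_i\ge\lambda^k(\gamma-8\lambda/\delta)\ge\sigma$.

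Finally, $U_i\ge W$. If $W$ takes negative values, we add a constant to all payments to obtain EPIR. This does not affect $\Delta_i$. ∎

### 4.2 Stage B: Checking the Values

**Lemma 3** *In an admissible mechanism, fine every agent one unit whenever $Q_{a^*(\hat\theta),\hat\theta}(\hat y)=0$. The result is admissible and has the same shortfall. No $\Delta_i$ decreases, and every value lie is either free or costs at least 1.*

**Proof:** The fine is never charged under truthful play, so $U$ and $\bar p$ are unchanged, and the maximum in (1) can only fall.

In any EFF and EPIC mechanism, $\Delta_i(h,\theta,\theta)=0$ forces the truthful value report to attain that maximum for every $y$ of positive probability. If the misreported vector $\hat y$ also has positive probability, then $y$ and $\hat y$ attain the same maximum, so the lie is free. Otherwise the lie was unprofitable without the fine, and it now costs at least 1. ∎

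### 4.3 The Allocation and Payment Rule

Fix a rational $\varepsilon\in(0,1]$, and put

$$s_0=s(\mathcal M^\circ),\qquad\eta=\frac{\varepsilon}{3(s_0+1)},\qquad\beta=\min\Big\{\frac{\eta\sigma}4,\frac{\varepsilon}{3|N|}\Big\}.$$

The states of the mechanism are *promises* from the finite grid

$$\mathcal G=\Big\{Z\in(\beta\mathbb Z)^{N\times\Theta}:\ -W(\theta)\le Z_i(\theta)\le\frac{s_0}{1-\delta}+\beta\ \text{ for all }i,\theta\Big\}.$$

A nonempty set $\mathcal X\subseteq\mathcal G$ is *$x$-sustainable* if the following holds for every $Z\in\mathcal X$ and every $\hat\theta$, with $a=a^*(\hat\theta)$. There are numbers $z_i(y)$ and successors $Z^y\in\mathcal X$, for $y\in Y$, such that for all $i$ and all $\theta$ with $\theta_{-i}=\hat\theta_{-i}$,

$$Z_i(\hat\theta)=\mathbb E_{y\sim Q_{a,\hat\theta}}\big[z_i(y)+\delta F_{a,\hat\theta}Z_i^y\big], \tag{4}$$

$$G(a,\theta)+Z_i(\theta)-\mathbb E_{y\sim Q_{a,\theta}}\max_{\hat y:\ \hat y_{-i}=y_{-i}}\big\{z_i(\hat y)+\delta F_{a,\theta}Z_i^{\hat y}\big\}\ge2\beta\,\mathbf 1\{\theta\not\sim_i\hat\theta\}, \tag{5}$$

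$$\ell(\bar p)\le x,\quad\text{where }\bar p_i=\mathbb E_{y\sim Q_{a,\hat\theta}}\Big[z_i(y)+\sum_{j\ne i}y_j\Big]. \tag{6}$$

For each choice of successors this is a linear feasibility problem, with auxiliary variables for the maxima. Start from $\mathcal G$ and repeatedly delete any promise for which, at some $\hat\theta$, no choice of surviving successors is feasible. No member of an $x$-sustainable set is ever deleted, so this procedure finds such a set whenever one exists.

**Mechanism 1 (Least Shortfall Mechanism, LSM)**

> Find the least $x\in\{0,\varepsilon/3,2\varepsilon/3,\dots\}$ that has an $x$-sustainable set $\mathcal X$.
> Store a solution of (4)–(6) for each pair $(Z,\hat\theta)$, and start from any $Z\in\mathcal X$.
>
> In every round:
>
> **Stage A:** collect $\hat\theta$ and allocate $a^*(\hat\theta)$.
>
> **Stage B:** collect $\hat y$, and pay each agent $i$ the amount $\sum_{j\ne i}\hat y_j+z_i(\hat y)$, less the fine of Lemma 3. Replace $Z$ by $Z^{\hat y}$.

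**Theorem 1** *Under the assumptions of Section 3, LSM is well defined and finite-state. It is efficient, within period ex-post incentive compatible, within period ex-post individually rational, and maximally strict. Moreover,*

$$s^*\le s(\mathrm{LSM})\le s^*+\varepsilon .$$

**Proof:** *Step 1: a sustainable set gives the stated properties.* Consider the mechanism built from an $x$-sustainable set, at first without the fine. It is EFF by construction. By (4), its promises form a bounded solution of (2), so $U_i=W+Z_i$ at promise $Z$. The lower bound in $\mathcal G$ gives EPIR, condition (5) gives EPIC, and (6) bounds the shortfall by $x$.

A type lie is free if $\theta\sim_i\hat\theta$, by Lemma 1, and otherwise costs at least $2\beta$. By Lemma 3, adding the fine preserves these properties and makes the mechanism maximally strict.

It remains to show that every admissible $\mathcal M$ with $s(\mathcal M)\le s_0$ yields an $(s(\mathcal M)+2\varepsilon/3)$-sustainable set. Such mechanisms exist, since $\mathcal M^\circ$ is one. The search then stops at some $x\le s(\mathcal M)+\varepsilon$, and taking the infimum over $\mathcal M$ proves the theorem.

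*Step 2: creating slack.* Both $\mathcal M$ and $\mathcal M^\circ$ allocate by $a^*$. Let $\mathcal M'$ pay $(1-\eta)p^{\mathcal M}+\eta p^{\mathcal M^\circ}$ at every history. Utilities are affine in the payments, $\Delta_i$ is concave, and $\ell$ is convex. Hence $\mathcal M'$ is admissible, and it satisfies

$$\Delta_i(h,\theta,\hat\theta)\ge\eta\sigma\ge4\beta\ \text{ if }\theta\not\sim_i\hat\theta,\qquad s(\mathcal M')\le\min\{s_0,\ s(\mathcal M)+\varepsilon/3\}. \tag{7}$$

From now on, $z$, $Z$ and $U$ refer to $\mathcal M'$. Total utility equals welfare plus discounted total payments, so $\sum_iU_i\le W+s_0/(1-\delta)$. Together with EPIR, this gives $-W\le Z_i\le s_0/(1-\delta)$.

*Step 3: rounding.* Round each $Z_i(h,\theta)$ up to a multiple of $\beta$, and write the result as

$$\tilde Z_i(h,\theta)=Z_i(h,\theta)+r_i(h,\theta),\qquad0\le r_i<\beta .$$

Let $\mathcal X\subseteq\mathcal G$ be the set of all vectors $\tilde Z(h,\cdot)$. By Lemma 1, $Z_i(h,\cdot)$ is constant on $\sim_i$ classes, and hence so is $r_i(h,\cdot)$.

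For each member of $\mathcal X$, choose one history $h$ that produces it. Given $\hat\theta$, use the successors $\tilde Z(h\hat\theta y,\cdot)\in\mathcal X$ and the numbers

$$\tilde z_i(y)=z_i(h,\hat\theta,y)+r_i(h,\hat\theta)-\delta F_{a,\hat\theta}\,r_i(h\hat\theta y,\cdot).$$

For every true profile $\theta$ and every $y\in Y$,

$$\begin{aligned}\tilde z_i(y)+\delta F_{a,\theta}\tilde Z_i(h\hat\theta y,\cdot)={}&z_i(h,\hat\theta,y)+\delta F_{a,\theta}Z_i(h\hat\theta y,\cdot)\\&+r_i(h,\hat\theta)+\delta(F_{a,\theta}-F_{a,\hat\theta})\,r_i(h\hat\theta y,\cdot).\end{aligned} \tag{8}$$

Taking $\theta=\hat\theta$ and using (2) gives (4).

If $\theta\sim_i\hat\theta$, the last term of (8) vanishes, because the two kernels agree on functions that are constant on classes. Also $r_i(h,\theta)=r_i(h,\hat\theta)$. So the left side of (5) equals $\Delta_i(h,\theta,\hat\theta)=0$.

If $\theta\not\sim_i\hat\theta$, the last term of (8) is at most $\beta$, and $r_i(h,\theta)-r_i(h,\hat\theta)\ge-\beta$. By (7), the left side of (5) is at least $4\beta-2\beta=2\beta$.

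Finally, each payment changes by at most $\beta$, so $\ell$ changes by at most $|N|\beta\le\varepsilon/3$. By (7), condition (6) holds with $x=s(\mathcal M)+2\varepsilon/3$. ∎

**Discussion:** The benchmark $s^*$ allows unbounded memory, and it allows payments to depend on an agent's own value report. In a noiseless market every value lie triggers the fine, so LSM is strictly truthful in Stage B, as MATRIX is.

The proof uses only that the per-round criterion is convex, piecewise linear and $|N|$-Lipschitz in the truthful payments, and that it bounds the expected deficit. Hence the theorem also holds for the deficit alone. It holds as well for *realized* payments, with $\ell(\bar p)$ replaced by the maximum of $\ell(p(h,\theta,y))$ over $y$ of positive probability.

If efficient allocations can tie, the rounding in Step 3 still turns any admissible mechanism into a finite-state one. The result is EFF and EPIR, and its shortfall grows by at most $|N|\beta$. In that case, however, we prove only $\Delta_i\ge-2\beta$.

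**Complexity:** The grid has at most $(C/\varepsilon)^{|N||\Theta|}$ points, where $C$ depends only on the market. Each deletion test solves at most $|\Theta||\mathcal G|^{|Y|}$ linear programs. For a fixed market, the construction thus takes time polynomial in $1/\varepsilon$ and the encoding length of $\varepsilon$. It is not polynomial in the size of the market. Once constructed, LSM runs by table lookup.

## 5 Results on All Five Properties

### 5.1 A Sufficient Condition

The optimum is zero when the others' values reveal enough about each selected resource. This follows from the side bets of Crémer and McLean (1988) and Riordan and Sappington (1988), used as in Mezzetti (2007). We record it for comparison with GDPM. Ties are allowed here, and $a^*$ is any efficient stationary rule.

**Proposition 1** *Suppose agent 0 is the only owner, $W\ge0$, and each resource has $v_i\le0$, with $v_i=0$ when she is not selected. Suppose that for each $\theta$ and each resource $i\in a^*(\theta)$, the law of $y_{-i}$ under $Q_{a^*(\theta),\theta}$ lies outside the convex hull of its laws under $Q_{a^*(\theta),(\theta_i',\theta_{-i})}$, $\theta_i'\ne\theta_i$. Then some stationary mechanism has all five properties.*

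**Proof:** By separation, there is a function $b_i(\theta,y_{-i})$ with mean 0 under the first law and mean at most $-1$ under each of the others. Pay a selected resource $-v_i(a^*(\hat\theta),\hat\theta)+Kb_i(\hat\theta,\hat y_{-i})$, where $K=2\max|v_i|$, and pay an unselected resource nothing. Her expected utility in a round is zero if she is truthful and at most zero otherwise.

Pay the owner $\sum_{j\ne0}\hat y_j$. Then $Z_0=0$, so $U_0=W\ge0$ and $\Delta_0=G\ge0$. Under truthful play, each resource receives $-v_i\ge0$ in expectation, and the owner pays the total. ∎

Without noise, the value structure simulated by Nath et al. (2011) meets this condition whenever teams are selected only together with the task. The reason is that the owner's value is strictly increasing in each selected team's type.

### 5.2 No Effective Characterization Exists

**Theorem 2** *Fix a rational $\delta\in(0,1)$. No algorithm decides whether a market satisfying the assumptions of Section 3 admits a mechanism that is EFF, EPIC, EPIR, PC and BB. Nor can an algorithm decide whether $s^*=0$. This holds for one owner and three resources with noiseless private values and independent transitions, and it remains true if PC is dropped.*

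We reduce from Post's correspondence problem. An instance is a list of pairs $(\alpha_j,\alpha'_j)$, $j=1,\dots,q$, of nonempty words over $\{1,2\}$. A solution is a nonempty index sequence along which the two concatenations agree. Solvability is undecidable (Post, 1946).

We first encode an instance in a probabilistic automaton, using the standard conversion from matrix products (Turakainen, 1969). Related reductions for labelled Markov processes appear in Kiefer (2018) and Fijalkow et al. (2020). For $w\in\{0,1\}^*$, let $\pi(w)=(\delta/3)^{|w|+1}$, so that $\sum_w\pi(w)=\delta/(3-2\delta)<1$.

**Lemma 4** *From an instance one can compute a finite set $S$, a subset $S^+$, a rational distribution $\mu$ and rational stochastic matrices $M_0,M_1$ on $S$, and a rational $\tau\in[0,1)$, with the following property. Let $f(w)$ be the mass of $S^+$ under $\mu M_{w_1}\cdots M_{w_{|w|}}$, and let*

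$$D=\sum_w\pi(w)\big(f(w)-\tfrac12\big)^+ .$$

*Then $D<\tau$ if the instance is solvable, and $D=\tau$ otherwise.*

**Proof:** For an index sequence $J$, read the two concatenations as base 3 integers $X_J,X'_J$, and put $H_J=(X_J-X'_J)^2$. A nonempty $J$ is a solution exactly when $H_J=0$. If $L$ bounds the word lengths and $B=9^L$, then $H_J<B^{|J|}$.

Consider letters $(j,c)$ with $1\le j\le q$ and $0\le c<B$. A sequence of $t$ letters specifies an index sequence $J$ and a base $B$ integer $E\in[0,B^t)$. Encode the letters by distinct blocks of $\nu$ bits. Define $g(w)=H_J-2-E$ if $w$ is a concatenation of these blocks, and $g(w)=0$ otherwise.

Appending a letter changes $(X,X',E)$ by an affine map, so it changes the vector of their monomials of degree at most 2 by a linear map. Keep one copy of this vector for each bit string shorter than $\nu$, to record the unfinished block. Completing a block applies its linear map, or zero if the block encodes no letter, and the output reads only the copy for the empty string. After a rational change of basis that makes the output vector all ones, we obtain

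$$g(w)=\xi A_{w_1}\cdots A_{w_{|w|}}\mathbf 1$$

for a rational row vector $\xi$ and rational $d\times d$ matrices $A_0,A_1$.

Choose a rational $\zeta\in(0,1)$ such that all entries of $\zeta\xi,\zeta A_0,\zeta A_1$ have absolute value at most $1/d$. Let $S=\{1,\dots,d\}\times\{\pm1\}$, let $S^+$ be the states with sign $+1$, and set

$$\mu(j,u)=\frac1{2d}+\frac{u\zeta\xi_j}2,\qquad M_k\big((j,u),(j',u')\big)=\frac1{2d}+\frac{uu'\zeta A_k(j,j')}2 .$$

The vector of differences between the masses of $(j,+1)$ and $(j,-1)$ starts at $\zeta\xi$, and bit $k$ multiplies it by $\zeta A_k$. Hence $f(w)-\frac12=\frac12\zeta^{|w|+1}g(w)$.

For every integer $0\le H<B^t$,

$$\sum_{E=0}^{B^t-1}(H-2-E)^+=\frac{(H-1)(H-2)}2-\mathbf 1\{H=0\}.$$

The empty word has $g=-2$. So, with $\rho=\zeta\delta/3$,

$$D=\frac12\sum_{t\ge1}\rho^{\nu t+1}\sum_{|J|=t}\Big[\frac{(H_J-1)(H_J-2)}2-\mathbf 1\{H_J=0\}\Big].$$

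Let $\tau$ be the same sum without the indicator. Then $D\le\tau$, with strict inequality exactly when a solution exists. Both $D$ and $\tau-D$ lie in $[0,\frac12\sum_w\pi(w)]$, the latter because $q\le2^\nu$. Hence $0\le\tau<1$.

The monomials of degree at most 4 in $(X,X')$ also evolve linearly. So the inner sum defining $\tau$ is a fixed rational linear function of $P^t$, for a rational matrix $P$ that does not depend on $\zeta$. We choose $\zeta$ small enough that also $\rho^\nu\|P\|<1$. Then $\tau$ is given by a matrix geometric series, and is a computable rational. ∎

**Proof of Theorem 2:** Apply Lemma 4. If $\tau=0$ the instance is unsolvable, so assume $\tau>0$. We build a project whose first round is a bilateral trade as in Myerson and Satterthwaite (1983), and whose later rounds can reduce the seller's rent by $D$.

*The market.* Agent 0 is the owner. The allocations are $\emptyset$, a *start* $a^{\mathrm s}=\{0,1,2\}$, two *work* allocations $a^0=\{0,2\}$ and $a^1=\{0,3\}$, and a *finish* $a^{\mathrm f}=\{0,1\}$. Put

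$$\Lambda=\frac{2\delta}{3-2\delta},\qquad\Phi=\sum_w\pi(w)f(w),\qquad\Phi_0=\frac12\sum_w\pi(w),$$

$$c_L=3,\qquad c_H=5-\Phi+\Phi_0,\qquad b_L=5-\tau-\Phi-\Lambda,\qquad b_H=b_L+2 .$$

These are computable rationals, since $\Phi$ is a matrix geometric series. The last four are positive, because $\Lambda<2$ and $\Phi,\tau<1$.

- The owner has types $b_L,b_H,o_0,o_1,o_*,\bot$. Types $b_L,b_H$ *need* $a^{\mathrm s}$ and value it at $b_L,b_H$. Types $o_0,o_1,o_*$ need $a^0,a^1,a^{\mathrm f}$ respectively and value it at 2. All her other values are zero. If a type other than $o_*$ gets what she needs, her next type is uniform on $\{o_0,o_1,o_*\}$. In all other cases it is $\bot$.
- Resources 2 and 3 have one type each. They incur cost 1 in $a^0$ and $a^1$ respectively, and no other cost.
- Resource 1 has types $S\cup\{c_L,c_H,\oplus,\ominus,\bot\}$. We call the types in $S^+\cup\{\oplus\}$ *cheap*. The start costs $c_L$ or $c_H$ for these two types, and 8 for the rest. The finish costs 1 for cheap types, and 8 for the rest.
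- Under $a^{\mathrm s}$, type $c_L$ moves to a draw from $\mu$, and $c_H$ to a uniform draw from $\{\oplus,\ominus\}$. Under $a^k$, types in $S$ move by $M_k$, and types $\oplus,\ominus$ are redrawn uniformly. All other transitions of resource 1 lead to $\bot$.

An allocation that the owner does not need ends all future value, and it has positive cost unless it is $\emptyset$. So the unique efficient allocation is $a^k$ at $o_k$ and $\emptyset$ at $\bot$. At $o_*$ it is $a^{\mathrm f}$ if resource 1 is cheap, with welfare 1, and otherwise $\emptyset$, with welfare 0.

After a start, the discounted expected number of work rounds is $\Lambda$. The discounted probability of reaching $o_*$ after work spelling $w$ is $\pi(w)$. The welfare from starting at owner type $b$ is therefore $b+\Lambda-c_L+\Phi$ or $b+\Lambda-c_H+\Phi_0$, which gives:

| | $c_L$ | $c_H$ |
|---|---|---|
| $b_H$ | $4-\tau$ | $2-\tau$ |
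| $b_L$ | $2-\tau$ | $-\tau$ |

For the other types of resource 1 it is at most $b_H+\Lambda-8<0$. Thus efficient allocations are unique at all profiles.

*If $D=\tau$, all five properties are attainable.* Allocate efficiently, ignore value reports, and let $\chi(w)=\mathbf 1\{f(w)\le\frac12\}$. The owner makes the following payments.

- In a work round, she pays 1 to the selected resource.
- At a start, she pays resource 1 the amount $b_L+\Lambda$ on report $c_L$, and $c_H-\frac12\sum_w\pi(w)\chi(w)$ on report $c_H$. Both amounts lie in $(0,8)$.
- At a finish, she pays resource 1 the amount $1+\chi(w)$ if the latest start was on report $c_H$ and has been followed only by work spelling $w$. Otherwise she pays 2.

PC and BB are immediate, and resources 2 and 3 always have utility zero. We check EPIC and EPIR for the other two agents at an arbitrary history.

Resource 1's report has no effect at owner types $o_0,o_1,\bot$. At $o_*$ she faces a posted price in $[1,2]$, so truth is optimal and gives non-negative utility. At owner types $b_L,b_H$, the report $c_L$ gives utility $2-\tau$ to type $c_L$ and $-\tau$ to type $c_H$. A start on report $c_H$ gives 0 to type $c_H$, and gives type $c_L$

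$$c_H-c_L+\sum_w\pi(w)\big(f(w)-\tfrac12\big)\chi(w)=c_H-c_L+\Phi-\Phi_0-D=2-D=2-\tau .$$

Her other types lose by starting, and not starting gives zero. So truth is optimal and gives non-negative utility.

The owner's truthful stage utilities are non-negative at $o_0,o_1,o_*$ and zero at $\bot$. A report that produces an allocation she does not need gives her at most zero. At $o_0,o_1,o_*$, no false report produces the needed allocation. Facing $c_L$, the reports $b_L$ and $b_H$ lead to the same terms, which give these two types utilities 0 and 2. Facing $c_H$, a start gives them $-\tau$ and $2-\tau$, and only the report $b_H$ produces it. Facing any other type, she cannot obtain a start. So truth is again optimal and gives non-negative utility.

*If $D<\tau$, the deficit is bounded away from zero.* Take an admissible mechanism whose deficit in every round is at most $s\ge0$, and let $\kappa=s/(1-\delta)$. At every history,

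$$U_i\ge0,\qquad\sum_iU_i\le W+\kappa. \tag{9}$$

Consider the initial profile $(b_H,c_L)$. The owner can imitate $b_L$ in both stages without changing the allocation or the transition. Hence $U_0\ge b_H-b_L=2$.

Resource 1 can imitate $c_H$ in both stages of the first round, and then report a uniformly random element of $\{\oplus,\ominus\}$ in each work round. When the owner's type is $o_*$, she reports $\oplus$ if she is cheap and $\ominus$ otherwise, and afterwards she is truthful.

The history $h$ preceding the $o_*$ round has the same law as for a truthful $c_H$. Given $w$, it is independent of her true type. From that round on she receives exactly $U_1(h,(o_*,\oplus))$ or $U_1(h,(o_*,\ominus))$, since her cost and next type agree with those of the type she reports. The first case has probability $f(w)$ for her, and $\frac12$ for a truthful $c_H$.

By (9), the first of these utilities minus the second lies in $[-\kappa,1+\kappa]$. Let $\bar\chi(w)$ be the mean of this difference given $w$. Since a truthful $c_H$ has non-negative utility, EPIC gives

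$$U_1\ge c_H-c_L+\sum_w\pi(w)\big(f(w)-\tfrac12\big)\bar\chi(w)\ge c_H-c_L+\Phi-\Phi_0-D-\kappa=2-D-\kappa .$$

Applying (9) at the initial profile yields $4-D-\kappa\le4-\tau+\kappa$. Hence $s\ge(1-\delta)(\tau-D)/2>0$. This direction did not use PC, so an algorithm for any of the stated problems would decide Post's problem. ∎

The remaining subsets of $N$ can be added as copies of $\emptyset$, so that $A=2^N$ as in Nath et al. (2011). This creates ties, but affects neither direction of the proof.

**Corollary 1** *Some market satisfying the assumptions of Section 3 admits all five properties, but not through any finite-state mechanism. In particular, $\varepsilon$ cannot be removed from Theorem 1.*

**Proof:** For a fixed memory automaton, the five properties form a linear feasibility problem in the payments and utilities. So if a finite-state mechanism with these properties exists, enumeration finds it. If one existed in every market above with $D=\tau$, we could decide Post's problem by searching in parallel for such a mechanism and for a solution of the instance. ∎

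| | EFF, EPIC, EPIR | Strictness guarantee | Transitions | Shortfall |
|---|---|---|---|---|
| GDPM | ✓ | none | independent | not optimized |
| MATRIX | ✓ | Stage B, noiseless values | independent | not optimized |
| LSM | ✓ | maximal in both stages | arbitrary | at most $s^*+\varepsilon$ |

Table 1: Guarantees in finite markets with unique efficient allocations.

## 6 Conclusions and Future Work

We have studied how closely an efficient, truthful and individually rational mechanism can approach budget balance and payment consistency. The results are as follows.

- In finite markets with unique efficient allocations, a computable finite-state mechanism comes within any $\varepsilon$ of the optimum and is maximally strict.
- Exact compatibility of the five properties is undecidable, and attaining them can require infinite memory.

Two questions remain open. We do not know whether the optimum can be approximated with exact incentives when efficient allocations tie. It would also be useful to identify markets in which the construction takes time polynomial in the number of type profiles.
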